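# How Much Can Space Partitioning Accelerate Relative Entropy Coding?

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partitioning speeds up relative entropy coding (REC) by splitting the prior into bins and letting the sender choose where to search. We determine the best trade-off between codelength and number of examined samples, over all bins and all adaptive searches. The characterization holds up to logarithmic terms for an arbitrary pair $(X,Z)$. For memoryless pairs coded at rate $R$, the optimal runtime exponent is

$$\Gamma(R)=\inf\big\{I[X;Z\mid U]\;:\;I[U;X,Z]\le R,\ \ I[X;U,Z]\le R\big\}.$$

An exact sampler attains it, and approximate samplers obey a strong converse at the same exponent. For $n$ Gaussian pairs of correlation $\rho$, the answer at the optimal rate is $(1+\rho^2)^{n/2+o(n)}$ samples, exponentially fewer than the existing exact sampler needs. Overlapping bins do not improve this exponent. At every higher rate, however, they are exponentially faster than any disjoint partition.

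## 1 Introduction

Suppose a sender observes $X$ and wants a receiver to obtain a sample $Z\sim Q_X$. With common randomness, this takes about $I[X;Z]$ nats (Li and El Gamal, 2018). If the common randomness is a stream of samples from the prior $P$, the sender must examine exponentially many of them (Goc and Flamich, 2024).

He, Flamich and Hernández-Lobato (2024) get around this bound with *several* streams, one for each bin of a partition. The sender searches promising bins and transmits a bin index and a local sample index. With axis-aligned grids, they handle about three times as much information per block as earlier methods. They also point out that bins may overlap, and that their codelength bound involves neither the shape of the bins nor the search heuristic.

This freedom raises a question: *how fast is the best partition?* We answer it as follows.

- We characterize the achievable codelengths and expected log-runtimes up to logarithmic terms, on general alphabets. In particular, the extra $\epsilon$-cost in the bound of He et al. is necessary for their partitions.
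- We give an exact sampler that needs no bound on the density ratio. Its bins come from partitioning the *joint* space of $(X,Z)$.
- We find the optimal runtime exponent at every rate, with a strong converse. It is given by the information bottleneck at the minimum rate, and it vanishes beyond Wyner's common information.
- We evaluate the exponent for Gaussians and find the optimal allocation of bins across dimensions.

## 2 Preliminary

**Notation.** Alphabets are Polish, logarithms are natural, and $D$ is the KL divergence. We assume $0<I_0:=I[X;Z]<\infty$, and write $P=P_Z$ and $Q_x=P_{Z\mid X=x}$. For a variable $U$ jointly distributed with $(X,Z)$, set

$$A(U)=I[U;X,Z],\qquad B(U)=I[X;U,Z],\qquad G(U)=I[X;Z\mid U].$$

Since $G\le B=I_0+I[X;U\mid Z]\le I_0+A$, all three are finite when $A$ is. We write $\iota$ for information densities and $a_U,b_U,g_U$ for the densities whose means are $A,B,G$. Finally, let

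$$C(U)=\mathbb E\max\{a_U,b_U\}.$$

**Partition codes.** The parties agree on countably many distributions $P_k$, called *bins*. They share samples $Y_{k,l}\sim P_k$ for $l\ge1$, independent of each other and of $X$. The sender examines these entries one at a time. Each choice may depend on $X$, on private randomness and on the entries seen so far. After $N<\infty$ examinations, the sender transmits the index $M=(K,L)$ of an examined entry, and the receiver outputs $Z=Y_M$.

The *codelength* is $\mathbb H[M]$ and the *runtime* is $N$. The code is *exact* if $(X,Z)$ has the prescribed law. This model contains all the samplers of He et al. To let the partition depend on $X$, take the union of the families of bins.

Call a code *Markov* if $X-Z-K$ is a Markov chain. Codes with disjoint bins are Markov. So are the exact codes with overlapping bins that He et al. obtain by adding an auxiliary axis.

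**Tools.** We use four known facts, with constants weakened where convenient.

- **(T1)** An information density satisfies $\mathbb Ee^{-\iota}\le1$. Since $t^+\le e^{t-1}$, this gives $\mathbb E|\iota|\le\mathbb E\iota+1$.
- **(T2)** An integer variable $L\ge0$ has $\mathbb H[L]\le1+\ln(1+\mathbb EL)$. If $L\ge1$, then also $\mathbb H[L]\le\mathbb E\ln L+\ln(\mathbb E\ln L+1)+1$.
- **(T3)** (Li and El Gamal, 2018, Theorem 1.) If $I[W;U]<\infty$, we can realize $U=\varphi(W,S)$ with $S$ independent of $W$ and $\mathbb H[U\mid S]\le I[W;U]+\ln(I[W;U]+1)+4$.
- **(T4)** (Goc and Flamich, 2024, Lemma IV.1.) For distributions $\mu\ll\nu$, let $w(\theta)=\nu(d\mu/d\nu>\theta)$. Then $-\int_0^\infty w\ln w\le D[\mu\|\nu]+\ln(D[\mu\|\nu]+1)+2$.

## 3 Relative Entropy Coding with Joint-Space Partitioning

### 3.1 Coding Scheme

Partition the space of pairs $(x,z)$ into countably many cells. Let $K$ be the cell containing $(X,Z)$, and assume $\mathbb H[K]<\infty$. Define

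$$P_k=P_{Z\mid K=k},\qquad \pi_x(k)=\mathbb P[K=k\mid X=x],\qquad r_x(k,\cdot)=\frac{dP_{Z\mid X=x,K=k}}{dP_k}.$$

The bins $P_k$ form a mixture decomposition of $P$. They are disjoint if $K$ depends only on $Z$, and they may overlap otherwise.

**Algorithm 1.** Given $X=x$, the sender proceeds as follows.

1. Privately draw $Z^\circ\sim Q_x$ and find the cell $K^\circ$ of $(x,Z^\circ)$.
2. Privately draw a threshold $\Theta$ uniformly from $(0,r_x(K^\circ,Z^\circ))$.
3. Draw $k\sim\pi_x$ and examine the next unused entry $Y_{k,l}$ of that bin. If $r_x(k,Y_{k,l})>\Theta$, transmit $(k,l)$. Otherwise, repeat this step.

This is one step of a slice sampler (Neal, 2003) started at stationarity. The receiver needs neither $\Theta$ nor $\pi_x$.

### 3.2 Codelength and runtime of the two-part code

For a suitable choice of cells, this scheme is essentially optimal.

**Theorem 3.1.**

*(a) For every $U$ with $A(U)<\infty$, there is an exact partition code with*

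$$\mathbb H[M]\le C(U)+O(\ln(C(U)+2)),\qquad \mathbb E\ln N\le G(U)+O(\ln(C(U)+2)).$$

*The constants are absolute. If $U$ is a discrete function of $(X,Z)$, Algorithm 1 with $K=U$ is such a code.*

*(b) Conversely, the bin index of any exact partition code with $\mathbb H[M]<\infty$ satisfies*

$$C(K)\le\mathbb H[M]+1/e,\qquad G(K)\le\mathbb E\ln N+\ln(\mathbb E\ln N+2)+2.$$

*Moreover, $\max\{A(K),B(K)\}\le\mathbb H[M]$ and $G(K)\le\ln\mathbb EN$.*

We prove Theorem 3.1 in Appendix A.1. To interpret it, take $J$ disjoint bins of equal prior mass. Then

$$C(K)=I_0+\mathbb E\big(\ln J-\iota(X;Z)\big)^+.$$

The last term is the average $\epsilon$-cost of He et al., so no exact search over such bins can avoid that cost. Also, $G(K)$ is the average divergence from $Q_X$ to their optimal search heuristic. Thus Algorithm 1 returns exact samples at the log-runtime they need for approximate ones. On a grid with factorized distributions, each candidate takes a number of one-dimensional operations linear in the dimension.

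### 3.3 The optimal runtime exponent

We now code $n$ independent copies $(X^n,Z^n)$ as one block. Define

$$\Gamma(R)=\inf\{G(U):A(U)\le R,\ B(U)\le R\},\qquad R\ge I_0,$$

$$\Gamma_0(R)=\inf\{G(U):X-Z-U,\ I[U;Z]\le R\},\qquad R\ge0.$$

Both functions are nonincreasing and at most $I_0$. Both are convex, by time sharing, and so continuous in the interiors of their domains. Lemma A.5 shows that $\Gamma$ is also continuous at $I_0$.

**Theorem 3.2 (Exact samplers).**

*(a) For every $n$, every exact code with $\mathbb H[M]\le nR$ has $R\ge I_0$ and $\mathbb EN\ge e^{n\Gamma(R)}$. If the code is Markov, then $\mathbb EN\ge e^{n\Gamma_0(R)}$.*

*(b) For $R\ge I_0$, there are exact codes with*

$$\mathbb H[M]\le nR+o(n),\qquad \mathbb E\big(\ln N-n\Gamma(R)\big)^+=o(n).$$

*The same holds with disjoint bins and $\Gamma_0$ in place of $\Gamma$.*

*(c) If $Z$ takes finitely many values, or $(X,Z)$ is bivariate Gaussian, then for $R\ge I_0$ there are exact codes with $\mathbb H[M]\le nR+o(n)$ and $\mathbb EN\le e^{n\Gamma(R)+o(n)}$.*

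We prove Theorem 3.2 in Appendix A.2. Allowing bias does not lower the exponent.

**Theorem 3.3 (Non-exact samplers).** *Let $R\ge I_0$ and $\gamma<\Gamma(R)$. There is $\zeta>0$ such that the following holds for all large $n$. For every partition code, with input-output law $\widetilde P$, and every set $\mathcal M$ of at most $e^{nR}$ messages,*

$$D_{\rm TV}\big[\widetilde P,P_{XZ}^{\otimes n}\big]\ \ge\ \mathbb P\big[M\in\mathcal M,\ N\le e^{n\gamma}\big]-e^{-\zeta n}.$$

We prove Theorem 3.3 in Appendix A.3. With at most $e^{nR}$ messages and $e^{n\gamma}$ examinations, the total variation error therefore tends to one exponentially fast.

**When does overlap help?** At $R=I_0$, the constraint $B(U)\le R$ forces $X-Z-U$. Hence

$$\Gamma(I_0)=\Gamma_0(I_0)=I_0-\sup\{I[X;U]:X-Z-U,\ I[U;Z]\le I_0\}.$$

At the optimal rate, disjoint bins attain the best exponent, and the saving is an information bottleneck value (Tishby et al., 1999).

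At higher rates, the bin index may reveal something about $X$ that $Z$ does not. This raises $B$ by $I[X;U\mid Z]$, but it can shorten the search. In the extreme case $X-U-Z$, we have $G=0$ and $B\le A$. So $\Gamma(R)=0$ once $R$ exceeds the common information $\inf_{X-U-Z}A(U)$ of Wyner (1975).

## 4 Exemplifying the Trade-off for Gaussians

**Theorem 4.1.** *Let $X,Z$ be jointly Gaussian with zero means, unit variances and correlation $\rho\in(0,1)$. Write $R=I_0+\Delta$ and*

$$\sigma=\sqrt{1-e^{-2\Delta}},\qquad \Delta_1=\tfrac12\ln\frac{(1+\rho)^2}{1+2\rho},\qquad \Delta_2=\ln(1+\rho).$$

*Then $\Gamma_0(R)=\frac12\ln(1+\rho^2e^{-2\Delta})$, whereas*

$$\Gamma(R)=\begin{cases}\frac12\ln\Big(1+\rho^2\,\dfrac{1-\sigma}{1+\sigma}\Big),&0\le\Delta\le\Delta_1,\\[2mm] \ln\cosh(\Delta_2-\Delta),&\Delta_1\le\Delta\le\Delta_2,\\[1mm] 0,&\Delta\ge\Delta_2.\end{cases}$$

*In particular, $\Gamma(R)<\Gamma_0(R)$ for every $R>I_0$.*

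We prove Theorem 4.1 in Appendix A.4. A small redundancy $\Delta$ lowers the exponent of disjoint bins by $O(\Delta)$. With overlap, it lowers the exponent by $\frac{\rho^2}{1+\rho^2}\sqrt{2\Delta}+O(\Delta)$.

The table evaluates the formulas at $\rho^2=3/4$, in bits per coordinate. Here $I_0$ is one bit.

| Redundancy | 0 | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| Best exponent, disjoint bins | 0.404 | 0.399 | 0.363 | 0.230 | 0.141 |
| Best exponent, overlapping bins | 0.404 | 0.336 | 0.218 | 0.055 | 0 |

**Comparison with the existing exact sampler.** He et al. use $J\le e^{D[Q_x\|P]}$ bins of equal mass, so each bin satisfies $P_k\le JP$. By Lemma A.3, exactness then requires $\mathbb E[N\mid X^n=x]\ge J^{-1}\sup dQ_x/dP$. In dimension $n$,

$$\ln\sup\frac{dQ_x}{dP}=nI_0+\frac{\|x\|^2}{2},\qquad D[Q_x\|P]=nI_0+\frac{\rho^2(\|x\|^2-n)}2.$$

Jensen's inequality gives $\mathbb EN\ge e^{n/2}$, whatever the shape of the bins. Theorem 3.2(c) achieves $(1+\rho^2)^{n/2+o(n)}$ at the same rate.

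**Trading away the $\epsilon$-cost.** Fix $0<\delta<I_0$ and take a Gaussian $U$ with $X-Z-U$ and $A(U)=I_0-\delta$. Since $(y-m)^+\le y^2/(4m)$ for $m>0$, we have $C(U^n)\le nI_0+\mathrm{Var}(a_U-b_U)/(4\delta)$. Theorem 3.1 therefore gives codelength $nI_0+O(\ln n)$ with $\frac1n\mathbb E\ln N$ arbitrarily close to $\Gamma(I_0)$.

**How much larger can a block be?** At the optimal rate and a given large sample budget, the best partition enlarges the block by the factor

$$\frac{I_0}{\Gamma(I_0)}=\frac{-\ln(1-\rho^2)}{\ln(1+\rho^2)}.$$

This equals three at about 1.32 bits per coordinate, and it tends to one as $\rho\to0$. Hence no partition helps much when every coordinate is weakly informative.

For unequal coordinates, the optimal allocation follows a water-filling rule.

**Corollary 4.2.** *Let $(X,Z)$ consist of finitely many independent Gaussian pairs with signal-to-noise ratios $\lambda_d=\rho_d^2/(1-\rho_d^2)>0$. Choose $\lambda_*$ so that the rates $R_d=\frac12\ln^+(\lambda_d/\lambda_*)$ sum to $I_0$. Then*

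$$\Gamma(I_0)=\tfrac12\sum_d\ln\big(1+\min\{\lambda_d,\lambda_*\}\big),$$

*and this is attained by spending bin rate $R_d$ on coordinate $d$.*

The proof is in Appendix A.4. He et al. allocate grid intervals according to the dimension-wise mutual information, $R_d=\frac12\ln(1+\lambda_d)$. For optimally shaped cells, that allocation is best only when all $\lambda_d$ are equal.

## 5 Related Works

The closest work is He et al. (2024), which introduced the two-part code and optimized the search heuristic for a given partition. Earlier runtime lower bounds concern samples from a single proposal. These include Goc and Flamich (2024) for exact sampling, whose counting argument Lemma A.3 extends, and Chatterjee and Diaconis (2018) and Günlü and Bloch (2026) for approximate sampling.

Several of our tools have precedents. Simulation by level sets appears in Hegazy and Li (2022). Lemma A.2 follows the way Li and El Gamal (2018) apply (T3) to the Gray–Wyner network. The strong converse uses a change of measure in the style of Tyagi and Watanabe (2020).

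Dropping the constraint on $B$ from $\Gamma$ gives the relaxed Wyner problem. The middle branch of Theorem 4.1 is its Gaussian solution, due to Sula and Gastpar (2019). The curve $\Gamma_0$ and its water-filling are the Gaussian information bottleneck (Chechik et al., 2005), and Yu (2023) determined the whole Gaussian mutual information region. We evaluate the slice we need directly, using hypercontractivity as Sula and Gastpar and Yu do. Our contribution is the coding theorem that makes these quantities runtime exponents.

Other fast schemes use polar codes (Sriramu et al., 2024) or randomly permuted samples (Rowan et al., 2026). Their candidates are dependent, so they are not partition codes.

## 6 Conclusions and Limitations

We determined how far space partitioning can accelerate REC. The optimal bins come from cells in the joint space of input and sample, and one exponent governs both exact and approximate sampling.

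The lower bounds concern a single block, independent streams and an index code that ignores the sample values. They do not rule out fast REC by other means, such as splitting into blocks or using dependent streams. We also count examined samples rather than arithmetic operations. Algorithm 1 is easy to run on grids, but our optimal cells come from an existence argument. Finding structured cells that approach $\Gamma$ remains open.

## A Proofs and Derivations

### A.1 Proof of Theorem 3.1

We first analyze Algorithm 1, then turn a general $U$ into cells, and finally prove the converse.

**Lemma A.1.** *Algorithm 1 reproduces the joint law of $(X,K,Z)$. There is a function $\xi$ of $\mathcal F=(X,\Theta,K,Z)$, with $\mathbb E\xi^+\le\ln(G(K)+1)+3$, such that*

$$\mathbb E[N\mid\mathcal F]=e^{g_K+\xi},\qquad \mathbb E[L\mid\mathcal F]\le1+e^{b_K-a_K+\xi}.\tag{1}$$

*Consequently, it satisfies the bounds of Theorem 3.1(a) with $U=K$.*

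*Proof.* Fix $x$. The candidates are i.i.d. from $\Pi_x(k,dz)=\pi_x(k)P_k(dz)$. Let $w_x(\theta)=\Pi_x(r_x>\theta)$.

The triple $(K^\circ,Z^\circ,\Theta)$ has density $\mathbf 1\{0<\theta<r_x(k,z)\}$ with respect to $\Pi_x\otimes\mathrm{Leb}$. So $\Theta$ has density $w_x$. Given $\Theta$, the pair $(K^\circ,Z^\circ)$ follows $\Pi_x$ conditioned on $r_x>\Theta$. The accepted candidate has the same conditional law, which proves exactness.

Write $w=w_X(\Theta)$ and set $\xi=-\ln w-g_K$, where $g_K=\ln r_X(K,Z)$. Given $(X,\Theta)$, the runtime is geometric with mean $1/w$, and the list of rejected candidates is independent of the accepted one. The expected number of rejections in bin $k$ is at most $\pi_X(k)/w$. Since $a_K=-\ln P_K(K)$, the chain rule gives $b_K=a_K+\ln\pi_X(K)+g_K$. This proves (1).

By (T4) and Jensen's inequality, $\mathbb E\xi\le\ln(G(K)+1)+2$. Markov's inequality gives $w\le1/\Theta$, so $\xi\ge\ln(\Theta/r_X(K,Z))$. The right side is the logarithm of a uniform variable on $(0,1)$. Thus $\mathbb E\xi^-\le1$, which gives the bound on $\mathbb E\xi^+$.

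Applying Jensen's inequality to (1),

$$\mathbb E\ln N\le G(K)+\mathbb E\xi^+,\qquad \mathbb E\ln L\le\mathbb E(b_K-a_K)^++\mathbb E\xi^++\ln2.$$

Now use $\mathbb H[M]\le\mathbb H[K]+\mathbb H[L]$ and (T2), noting that $\mathbb H[K]+\mathbb E(b_K-a_K)^+=C(K)\ge G(K)$. ∎

**Lemma A.2.** *Let $A(U)<\infty$ and $\eta=\ln(A(U)+1)+4$. There are a variable $S$ independent of $(X,Z)$ and discrete functions $K_s$ of $(X,Z)$ such that $U$ can be realized as $K_S$, and*

$$\mathbb E\big[\,|a_S-a_U|+|b_S-b_U|+|g_S-g_U|\,\big]\le4(\eta+1).$$

*Here $a_s,b_s,g_s$ denote the densities of $K_s$ for fixed $s$. If $X-Z-U$, each $K_s$ can be taken to depend only on $Z$.*

*Proof.* Apply (T3) with $W=(X,Z)$ and set $K_s=\varphi(W,s)$. In the Markov case use $W=Z$ instead, with $S$ independent of $(X,Z)$. In both cases,

$$I[S;X,Z\mid U]=\mathbb H[U\mid S]-A(U)\le\eta.$$

Independence of $S$ and the chain rule give

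$$\begin{aligned}a_S-a_U&=\iota(S;X,Z\mid U),\\ b_S-b_U&=\iota(X;S\mid U,Z),\\ g_S-g_U&=\iota(X;S\mid U,Z)-\iota(X;S\mid U).\end{aligned}$$

Each of the four densities on the right has mean at most $I[S;X,Z\mid U]$. Apply (T1). ∎

**Derive part (a).** By Lemma A.2, the vector $(C(K_s),G(K_s))$, averaged over $s$, exceeds $(C(U),G(U))$ by at most $4(\eta+1)$ in each coordinate. The mean of an integrable planar random vector is a convex combination of three of its values. The sender privately picks one of the three corresponding partitions with these weights and runs Algorithm 1. Including the choice in the bin index costs at most $\ln3$. Lemma A.1, concavity of the logarithm and $A(U)\le C(U)$ finish the proof. ∎

For the converse, let $v_t(k\mid x)$ be the expected number of entries of bin $k$ among the first $t\le\infty$ examined, given $X=x$. Thus $\sum_kv_t(k\mid x)\le\mathbb E[\min\{N,t\}\mid X=x]$.

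**Lemma A.3.** *Every partition code, exact or not, satisfies*

$$\mathbb P[X\in dx,K=k,Z\in dz,N\le t]\le P_X(dx)\,v_t(k\mid x)\,P_k(dz),\tag{2}$$

$$\mathbb P[X\in dx,M=(k,l),Z\in dz]\le P_X(dx)\,P_k(dz).\tag{3}$$

*Proof.* Let $E$ be the event that $(k,l)$ is among the first $t$ entries examined. The run does not depend on $Y_{k,l}$ until that entry is requested. Hence $(X,\mathbf 1_E)$ is independent of $Y_{k,l}$. Since $\{M=(k,l),N\le t\}\subseteq E$,

$$\mathbb P[X\in dx,M=(k,l),Z\in dz,N\le t]\le P_X(dx)\,\mathbb P[E\mid X=x]\,P_k(dz).$$

Summing over $l$ gives (2). Taking $t=\infty$ gives (3). ∎

**Derive the codelength bounds in part (b).** Let $\ell=-\ln P_M(M)$. Then $a_K\le-\ln P_K(K)\le\ell$. Next, $e^{b_K}=f(X\mid K,Z)$, where $f(\cdot\mid k,z)$ is a probability density with respect to $P_X$. By (3),

$$\mathbb Ee^{b_K-\ell}\le\sum_{k,l}P_M(k,l)\iint f(x\mid k,z)\,P_X(dx)P_k(dz)=1.$$

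Jensen's inequality gives $B(K)\le\mathbb H[M]$. Also, $C(K)\le\mathbb E\ell+\mathbb E(b_K-\ell)^+\le\mathbb H[M]+1/e$.

**Derive the runtime bounds in part (b).** Let $\nu$ be any law of $(X,K,Z)$, and let $\psi(dx,k)$ be a sub-probability measure with $\nu\ll\psi(dx,k)P_k(dz)$. The chain rule gives

$$I_\nu[X;Z\mid K]\le\mathbb E_\nu\ln\frac{d\nu}{d(\psi P_k)}.\tag{4}$$

If $\mathbb EN<\infty$, take $\psi=P_Xv_\infty/\mathbb EN$. Then (2) gives $G(K)\le\ln\mathbb EN$.

For the other bound, let $\Lambda=\lceil\ln N\rceil$. Apply (4) with $(X,\Lambda)$ in place of $X$ and

$$\psi(dx,j,k)=\mathbb P[\Lambda=j]\,e^{-j}\,P_X(dx)\,v_{\lfloor e^j\rfloor}(k\mid x).$$

By (2), $G(K)\le I[X,\Lambda;Z\mid K]\le\mathbb E\Lambda+\mathbb H[\Lambda]$. Now use (T2) and $\mathbb E\Lambda\le\mathbb E\ln N+1$. ∎

### A.2 Proof of Theorem 3.2

We extend $A,B,G$ to laws $\nu$ of $(X,Z,U)$ whose marginal need not be $P_{XZ}$:

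$$A(\nu)=D[\nu\|P_{XZ}\otimes\nu_U],\qquad B(\nu)=D[\nu\|P_X\otimes\nu_{ZU}],\qquad G(\nu)=I_\nu[X;Z\mid U].$$

Replacing $\nu_U$ or $\nu_{ZU}$ by another distribution can only increase these divergences, and $G\le B$ still holds. For $n$ coordinates, the reference laws are $P_{XZ}^{\otimes n}$ and $P_X^{\otimes n}$.

**Lemma A.4.** *Let $(X^n,Z^n,U)\sim\nu$ and $U_d=(U,X^{d-1},Z^{d-1})$. Let $T$ be an independent uniform coordinate, and let $\bar\nu$ be the law of $(X_T,Z_T,(T,U_T))$. Then $\Phi(\bar\nu)\le\Phi(\nu)/n$ for each $\Phi\in\{A,B,G\}$. Moreover, $D[\bar\nu_{XZ}\|P_{XZ}]\le D[\nu_{X^nZ^n}\|P_{XZ}^{\otimes n}]/n$.*

*Proof.* The chain rule gives

$$\begin{aligned}A(\nu)&=\sum_d\mathbb E\,D[\nu_{X_dZ_d\mid U_d}\|P_{XZ}],\\ B(\nu)&=\sum_d\mathbb E\,D[\nu_{X_d\mid U,X^{d-1},Z^n}\|P_X]\ge\sum_d\mathbb E\,D[\nu_{X_d\mid U_d,Z_d}\|P_X],\\ G(\nu)&=\sum_dI_\nu[X_d;Z^n\mid U,X^{d-1}]\ge\sum_dI_\nu[X_d;Z_d\mid U_d].\end{aligned}$$

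The second line uses convexity of $D$. The last claim follows from the chain rule and convexity in the same way. ∎

**Derive part (a).** Apply Lemma A.4 with $U=K$, and use Theorem 3.1(b). We obtain a single-letter variable with $A,B\le R$ and $G\le\frac1n\ln\mathbb EN$. Since $B\ge I_0$, this also shows $R\ge I_0$. If the code is Markov, then $B(K)=nI_0$. The single-letter variable then has $B=I_0$, so it is Markov too.

**Derive part (b).** Fix a feasible $U$, with values $A,B,G$. Apply Lemma A.2 to $n$ independent copies of $(X,Z,U)$. By the $L^1$ law of large numbers, some value of $s$ gives a discrete $K=K_s$ with

$$\mathbb E\big[\,|a_K-nA|+|b_K-nB|+|g_K-nG|\,\big]=o(n).\tag{5}$$

Thus $C(K)\le nR+o(n)$, and Lemma A.1 bounds the codelength. By (1) and Jensen's inequality,

$$\mathbb E(\ln N-nG)^+\le\mathbb E\ln(1+Ne^{-nG})\le\ln2+\mathbb E(g_K-nG)^++\mathbb E\xi^+=o(n).$$

Let $G$ approach $\Gamma(R)$ along a diagonal sequence. For Markov $U$, the same construction gives disjoint bins.

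**Derive part (c).** Rare large thresholds can dominate $\mathbb EN$, so we treat them separately. Fix $U$ and $K$ as above, and fix $\delta>0$. Put

$$\theta_n=e^{n(G+\delta)},\qquad F=\{\Theta>\theta_n\},\qquad \tau=\mathbb P[F].$$

By (5), $\tau\to0$. Outside $F$, run Algorithm 1. Since $\Theta$ has density $w_x$ and the conditional mean runtime is $1/w_x(\Theta)$, we have $\mathbb E[N\mathbf 1_{F^c}]\le\theta_n$. We may assume $\tau>0$.

On $F$, use a second family of bins to sample from

$$\frac{\chi_x(z)\,Q_x(dz)}{\mathbb P[F\mid X^n=x]},\qquad \chi_x(z)=\mathbb P[F\mid X^n=x,Z^\circ=z]\le1.\tag{6}$$

This is the law of $Z^\circ$ given $X^n=x$ and $F$, so the code remains exact. Its message $M'$ satisfies

$$\mathbb H[M']\le\ln2+\mathbb H[M]+\tau\,\mathbb H[M'\mid F],$$

where the last entropy is conditional on the event $F$.

For a finite alphabet, use singleton bins. One examination suffices, and $\tau\,\mathbb H[M'\mid F]=O(\tau n)=o(n)$.

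For a standardized Gaussian pair with correlation $\rho>0$, use the grid of cubes $V_k$ of side $\tau$. Let $f_z$ be the density of $X^n$ given $Z^n=z$, and let $f$ be its marginal density. Define

$$m_k(x)=\sup_{z\in V_k}\frac{f_z(x)}{f(x)},\qquad m(x)=\sum_kP(V_k)\,m_k(x).$$

Propose cube $k$ with probability $P(V_k)m_k(x)/m(x)$. Accept its next entry $y$ with probability $\chi_x(y)f_y(x)/(f(x)m_k(x))$. This is rejection sampling from (6), with acceptance probability $\mathbb P[F\mid X^n=x]/m(x)$. Therefore

$$\mathbb E[N\mathbf 1_F]\le\mathbb E\,m(X^n)=\sum_kP(V_k)\int\sup_{z\in V_k}f_z(x)\,dx=\Big(1+\frac{\rho\tau}{\sqrt{2\pi(1-\rho^2)}}\Big)^n=e^{o(n)}.$$

Given $F$, each integer coordinate of the cube index has mean absolute value at most $\tau^{-2}+1$. The local index has mean at most $e^{o(n)}/\tau$. By (T2),

$$\tau\,\mathbb H[M'\mid F]=O\big(n\tau\ln(e/\tau)\big)+o(n)=o(n).$$

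Finally, let $\delta\to0$ and $G\to\Gamma(R)$ along a diagonal sequence. ∎

### A.3 Proof of Theorem 3.3

We first show that $\Gamma$ is stable under small changes to the source and the rate.

**Lemma A.5.** *The function $\Gamma$ is continuous on $[I_0,\infty)$. Moreover, let $\nu_j$ be laws of $(X,Z,U)$ whose $(X,Z)$-marginals converge to $P_{XZ}$ in total variation. If $R\ge I_0$ and $A(\nu_j),B(\nu_j)\le R+o(1)$, then $\liminf G(\nu_j)\ge\Gamma(R)$.*

*Proof.* Let $h_2$ be the binary entropy. Appending a Bernoulli$(\tau)$ variable to $U$ changes each $\Phi\in\{A,B,G\}$ by at most $h_2(\tau)$, by the chain rule. Hence, if $\nu=(1-\tau)\mu_0+\tau\mu_1$ and $\nu'=(1-\tau)\mu_0+\tau\beta$, then

$$\Phi(\nu')\le\Phi(\nu)+\tau\Phi(\beta)+2h_2(\tau).\tag{7}$$

Define

$$\omega(\tau)=\tau\ln\frac1\tau+\sup\Big\{\int\iota(x;z)^+\,d\mu\;:\;0\le\mu\le P_{XZ},\ \mu\text{ has mass }\tau\Big\}.$$

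Since $I_0<\infty$, we have $\omega(\tau)\to0$ as $\tau\to0$.

*Continuity.* Only the endpoint $I_0$ needs proof. Let $\nu$ be feasible at rate $I_0+\eta$, so that $I_\nu[X;U\mid Z]\le\eta$. Let $\nu'=P_{X\mid Z}\,\nu_{ZU}$. By Pinsker's inequality, $\tau=D_{\rm TV}[\nu,\nu']\le\sqrt{\eta/2}$.

Apply (7) with $\tau\beta=(\nu'-\nu)^+$. The density of $\nu'$ with respect to $P_X\otimes\nu_{ZU}$ is $e^{\iota(x;z)}$, and $\tau\beta\le\nu'$. Therefore

$$\tau G(\beta)\le\tau B(\beta)\le\tau D[\beta\|P_X\otimes\nu_{ZU}]\le\omega(\tau).$$

The law $\nu'$ is Markov and has $I[U;Z]\le I_0+\eta$. Hence $\Gamma_0(I_0+\eta)\le\Gamma(I_0+\eta)+o(1)$ as $\eta\to0$. Since $\Gamma_0$ is continuous at $I_0>0$ and $\Gamma_0(I_0)=\Gamma(I_0)$, continuity follows.

*Changing the source.* Let $\nu=\nu_j$ and $\tau=D_{\rm TV}[\nu_{XZ},P_{XZ}]$. Define $\nu'$ by taking

$$(1-\tau)\mu_0=(\nu_{XZ}\wedge P_{XZ})\,\nu_{U\mid XZ},\qquad \tau\beta=(P_{XZ}-\nu_{XZ})^+\otimes\delta_{u_0}$$

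for a fixed value $u_0$. Then $\nu'$ has marginal $P_{XZ}$. Since $\tau\beta_{XZ}\le P_{XZ}$, we have $\tau A(\beta)\le\tau\ln(1/\tau)$ and

$$\tau G(\beta)\le\tau B(\beta)\le\tau D[\beta_{XZ}\|P_X\otimes P_Z]\le\omega(\tau).$$

By (7), $\nu'$ is feasible at rate $R+o(1)$ and has $G(\nu')\le G(\nu_j)+o(1)$. Continuity finishes the proof. ∎

**Derive the theorem.** Let $\mu$ be the law of $(X^n,Z^n)$ restricted to the event $\mathcal E=\{M\in\mathcal M,N\le e^{n\gamma}\}$. Let $\delta$ be the mass of $\mu\wedge P_{XZ}^{\otimes n}$. Since $\mu\le\widetilde P$,

$$\mathbb P[\mathcal E]-\delta\le D_{\rm TV}[\widetilde P,P_{XZ}^{\otimes n}].$$

It therefore suffices to show that $\delta$ is exponentially small, uniformly over codes and sets $\mathcal M$.

Suppose instead that $\delta=e^{-o(n)}$ along a sequence of codes with $n\to\infty$. On $\mathcal E$, keep the outcome with probability $d(\mu\wedge P_{XZ}^{\otimes n})/d\mu$. Let $\nu$ be the law of $(X^n,Z^n,K)$ given that it is kept. We bound its three functionals.

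- We have $\delta\nu_{X^nZ^n}\le P_{XZ}^{\otimes n}$, and $K$ takes at most $e^{nR}$ values. A uniform reference law for $K$ gives $A(\nu)\le nR+\ln(1/\delta)$.
- Take the reference law for $(K,Z^n)$ that picks $(k,l)$ uniformly from $\mathcal M$ and draws $Z^n\sim P_k$. Then (3) gives $B(\nu)\le nR+\ln(1/\delta)$.
- Inequalities (2) and (4), with $t=\lfloor e^{n\gamma}\rfloor$, give $G(\nu)\le n\gamma+\ln(1/\delta)$.

In addition, $D[\nu_{X^nZ^n}\|P_{XZ}^{\otimes n}]\le\ln(1/\delta)=o(n)$. By Lemma A.4 and Pinsker's inequality, the laws $\bar\nu$ satisfy the hypotheses of Lemma A.5 and have $G(\bar\nu)\le\gamma+o(1)$. Thus $\gamma\ge\Gamma(R)$, a contradiction. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

**Derive $\Gamma_0$.** Let $h$ denote differential entropy. If $X-Z-U$, then $X$ is $\rho Z$ plus Gaussian noise independent of $(Z,U)$. The conditional entropy power inequality gives

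$$e^{2h(X\mid U)}\ge\rho^2e^{2h(Z\mid U)}+2\pi e(1-\rho^2),$$

with equality for jointly Gaussian $U$. Since $G(U)=h(X\mid U)-h(X\mid Z)$,

$$\Gamma_0(R)=\tfrac12\ln\Big(1+\frac{\rho^2}{1-\rho^2}\,e^{-2R}\Big),\qquad R\ge0.\tag{8}$$

**Construct candidates for $\Gamma$.** Let $U_*$ be standard normal and jointly Gaussian with $(X,Z)$, with correlations $u_1$ and $u_2$ to $X$ and $Z$. Put $\alpha_i=\sqrt{1-u_i^2}$ and $c=(\rho-u_1u_2)/(\alpha_1\alpha_2)$. Then

$$e^{2A(U_*)}=\frac{1-\rho^2}{\alpha_1^2\alpha_2^2(1-c^2)},\qquad e^{2B(U_*)}=\frac1{\alpha_1^2(1-c^2)},\qquad e^{2G(U_*)}=\frac1{1-c^2}.$$

For $0<\Delta\le\Delta_1$, take $u_2=\rho$ and $u_1=\rho^2+(1-\rho^2)\sigma$. The determinant of the correlation matrix is

$$\alpha_1^2\alpha_2^2(1-c^2)=(1-\rho^2)^2(1-\sigma^2)>0.$$

It follows that $A=B=R$ and $e^{2G}=1+\rho^2(1-\sigma)/(1+\sigma)$. The condition $\Delta\le\Delta_1$ means $\sigma\le\rho/(1+\rho)$, or equivalently $u_1\le u_2$.

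This candidate is in fact feasible for every $\Delta>0$. Since $(1-\sigma)/(1+\sigma)<1-\sigma^2$, it already proves $\Gamma(R)<\Gamma_0(R)$.

For $\Delta_1<\Delta<\Delta_2$, take $c=\tanh(\Delta_2-\Delta)$ and $u_1=u_2=\sqrt{(\rho-c)/(1-c)}$. Then $A=R$ and $G=\ln\cosh(\Delta_2-\Delta)$. Since $c\le\rho/(1+\rho)$, we have $\alpha_2^2\le1-\rho^2$, and hence $B\le R$.

**Derive optimality.** Let $q=(u_1/\alpha_1)/(u_2/\alpha_2)$. In both cases $0<c<q\le1$, where the middle inequality follows from

$$q-c=\frac{u_1-\rho u_2}{\alpha_1\alpha_2u_2}>0.$$

Set

$$\kappa_1=\frac{1-c/q}{1-c^2},\qquad \kappa_2=\frac{1-cq}{1-c^2}.$$

Then $0<\kappa_1\le\kappa_2<1$ and $(1/\kappa_1-1)(1/\kappa_2-1)=c^2$.

Let $\mathcal N_c$ be the standard bivariate normal law with correlation $c$, and let $\Sigma_c$ be its covariance. Gaussian hypercontractivity (Nelson, 1973) states that $\mathbb E_{\mathcal N_c}[f_1(x)f_2(z)]\le\|f_1\|_{p_1}\|f_2\|_{p_2}$ whenever $p_i\ge1$ and $(p_1-1)(p_2-1)\ge c^2$.

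Let $\mu$ be a law on $\mathbb R^2$ with $D[\mu\|\mathcal N_c]<\infty$ and marginals $\mu_1,\mu_2$. Take $p_i=1/\kappa_i$ and $f_i=(d\mu_i/d\mathcal N(0,1))^{\kappa_i}$. The Donsker–Varadhan inequality yields

$$\kappa_1D[\mu_1\|\mathcal N(0,1)]+\kappa_2D[\mu_2\|\mathcal N(0,1)]\le D[\mu\|\mathcal N_c].\tag{9}$$

A direct calculation gives

$$\Sigma_c^{-1}-\mathrm{diag}(\kappa_1,\kappa_2)=\frac{c}{q(1-c^2)}\begin{pmatrix}1&-q\\-q&q^2\end{pmatrix}.$$

So (9) says that $\mathcal N_c$ minimizes

$$\kappa_1h(\mu_1)+\kappa_2h(\mu_2)-h(\mu)+\frac{c}{2q(1-c^2)}\int(x-qz)^2\,d\mu.\tag{10}$$

Translates of $\mathcal N_c$ along $(q,1)$ have the same value. The conditional laws of $(X/\alpha_1,Z/\alpha_2)$ given $U_*$ are such translates.

Now take any $U$ with $A(U)<\infty$, and average (10) over the conditional laws of $(X/\alpha_1,Z/\alpha_2)$ given $U$. The averaged quadratic term does not depend on $U$. Hence $U_*$ minimizes $\kappa_1h(X\mid U)+\kappa_2h(Z\mid U)-h(X,Z\mid U)$. Up to a constant, this expression equals

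$$\kappa_1G(U)+(\kappa_2-\kappa_1)B(U)+(1-\kappa_2)A(U).$$

We have $A(U_*)=R$, and either $B(U_*)=R$ or $\kappa_1=\kappa_2$. Every $U$ feasible at rate $R$ therefore has $G(U)\ge G(U_*)$. The remaining values of $\Delta$ follow from continuity and monotonicity of $\Gamma$. ∎

**Derive Corollary 4.2.** The chain rules in Lemma A.4 do not require identically distributed coordinates. For a Markov $U$, they give variables $U_d$ with

$$\sum_dA(U_d)=A(U),\qquad \sum_dG(U_d)\le G(U),\qquad \sum_dB(U_d)\le I_0.$$

The last inequality forces each $U_d$ to be Markov for its coordinate. Conversely, all three quantities add over independent choices. By (8),

$$\Gamma(I_0)=\min\Big\{\tfrac12\sum_d\ln\big(1+\lambda_de^{-2R_d}\big)\;:\;R_d\ge0,\ \sum_dR_d\le I_0\Big\}.$$

The objective is strictly convex and decreasing. Its $d$-th partial derivative is $-y_d/(1+y_d)$, where $y_d=\lambda_de^{-2R_d}$. At the minimum, the rates sum to $I_0$, the coordinates with $R_d>0$ share one value $y_d=\lambda_*$, and the others have $\lambda_d\le\lambda_*$. ∎
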